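\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\val}{\mathit{val}}

\title{Splinter-Free Refutability in the \\ Omega Test is NEXP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The first phase of the {\em Omega test} eliminates integer variables one after
another by Fourier-Motzkin steps and tightens the results. If this reaches a
contradiction, neither the test nor the interpolation procedure built on it
needs the case distinctions known as {\em splinters}. We prove that deciding
whether a conjunction of inequalities has such a refutation, in some
elimination order, is NEXP-complete, although inconsistency itself is only
coNP-complete. This holds with numbers in unary, and also if every step may
compute the {\em strongest convex projection}. We give two further,
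unconditional bounds. Some conjunctions have splinter-free refutations, but
only with doubly exponential coefficients, while one case split admits
polynomial size. And when all combinations are kept and the order is
prescribed, the projected polyhedron can have doubly exponentially many facets,
which is impossible without tightening.
\end{abstract}

\section{Introduction}\label{intro}

Pugh's {\em Omega test}~\cite{pugh} decides conjunctions of linear integer
constraints. It first eliminates the variables by the Fourier-Motzkin method and
rounds the constant of each new inequality. This phase is incomplete. When it
finds no contradiction, the test resorts to case distinctions, called
{\em splinters}.

Brillout, Kroening and Wahl~\cite{bkw} extend the test to compute Craig
interpolants. For the first phase they introduce the {\em strongest convex
projection} of two bounds. They estimate the cost of $p$ projection steps as
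$O(pw\log a)$, where $w$ counts the variables per constraint and $a$ is the
largest coefficient in a partial interpolant. Both $p$ and $a$ depend on the
refutation.

One would like a bound in terms of the input, and there are reasons to expect a
good one. Over the rationals, all but singly exponentially many of the generated
inequalities are redundant, and the remaining ones have short coefficients. Over
the integers, even {\em exact} projection takes singly exponential
time~\cite{hkmmz}. The inexact first phase ought to be no harder, given a good
variable order and a good rule for discarding inequalities.

\paragraph{Contribution}
We determine the complexity of the first phase. Call a refutation
{\em splinter-free} if it eliminates the variables one after another by
projection steps alone (definition~\ref{def:elim}). The order is arbitrary, any
inequality may be discarded, and any step may use the strongest convex
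projection.
\begin{enumerate}
\item Existence of a splinter-free refutation is NEXP-complete, even with
numbers in unary and even if the input is known to be inconsistent
(theorem~\ref{thm:nexp}). The same holds if the order is part of the input.
Hence no optimization that preserves the verdict of the first phase makes it run
in time $2^{\mathrm{poly}}$, unless $\mathrm{EXP}=\mathrm{NEXP}$.
\item There are inconsistent pairs $(A,B)$ with $O(n)$ variables that have
splinter-free refutations, each of which contains a coefficient of
$\Omega(2^n/n)$ bits (theorem~\ref{thm:coeff}). These pairs have a single short
inequality as an interpolant, and refutations of polynomial size after one case
split.
\item Eliminating $O(n)$ variables in a prescribed order, with nothing
discarded, can produce a polyhedron in six variables with
$2^{\Omega(2^n/n^2)}$ facets (theorem~\ref{thm:facets}).
\end{enumerate}
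The proofs put the redundant inequalities to work. Their coefficients spell out
all words up to an exponential length, and tightening has an effect exactly when
a word is an accepting computation. A second construction makes it fatal to
deviate from the intended order before that tightening has been used.

\paragraph{Related work}
For the rational Fourier-Motzkin method, the gap between generated and necessary
inequalities is discussed in~\cite{monniaux,khanna}. Later work on integer
interpolation concentrates on the passage from a proof to an interpolant. This
may cost an exponential with divisibility predicates~\cite{bkrw}, which ceiling
functions avoid~\cite{pudlak,gls}. Our bounds concern the refutation itself. We
know of no earlier hardness result beyond NP or coNP for the first phase.
Deciding whether one round of all Chv\'atal-Gomory cuts refutes a system is
NP-complete~\cite{cl}.

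The closest analogue of our main theorem is due to Berkholz~\cite{berkholz}:
refutability by resolution of a given width is EXP-complete, and is thus also a
restricted refutability problem of much higher complexity than unsatisfiability.
The view of elimination as a circuit that operates on sets of numbers was
suggested by the NEXP-completeness results in~\cite{mw,travers}. Checking a
computation by comparing a word with a shift of itself is a known device, see
Endrullis, Shallit and Smith~\cite{ess}. Our digit expansions are those of a
rational base number system~\cite{afs}.

\paragraph{Outline}
Section~\ref{prelim} defines splinter-free refutations. Section~\ref{compute}
encodes computations for a fixed elimination order, and section~\ref{orders}
enforces that order. The three theorems are proved in section~\ref{together}.

\section{Preliminaries}\label{prelim}

\subsection{Inequalities and Projections}

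Variables range over $\Z$ unless stated otherwise. An {\em inequality} has the
form $\sum_j a_jx_j+c\le0$ with integer {\em coefficients} $a_j$ and integer
constant $c$. It is {\em homogeneous} if $c=0$. If some $a_j$ is nonzero and $d$
is the gcd of the coefficients, the {\em tight form} replaces $c$ by
$d\lceil c/d\rceil$. We keep all inequalities {\em normalized}, that is, tight
and divided by $d$. A normalized inequality that contains a variable holds with
equality at some integer point. We may write a homogeneous inequality with
rational coefficients, meaning its normalized positive multiple.

An {\em interpolant} for an inconsistent pair $(A,B)$ is a formula over the
common variables that follows from $A$ and contradicts $B$.

\begin{definition}\label{def:proj}
Let $ax+t_1\le0$ and $-bx+t_2\le0$ be normalized, with $a,b>0$ and $x$ not in
$t_1,t_2$. A {\em projection} of these bounds on $x$ is a tight inequality
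\[
  at_2+bt_1+\mu\le0 \qquad (\mu\in\mathbb N)
\]
that they imply over $\Z$. If $at_2+bt_1$ is constant, we require $\mu=0$.
\end{definition}
The least $\mu$ gives the rule {\sc Proj} of~\cite{bkw}, which is the step of the
Omega test. The greatest $\mu$ gives the strongest convex projection. The latter
is applied in~\cite{bkw} to partial interpolants; we admit it in the refutation
as well.

If both bounds hold with equality at a common integer point, then $\mu=0$. In
particular, on homogeneous inequalities a projection is an ordinary
Fourier-Motzkin step.

\begin{lemma}\label{lem:size}
If all numbers in the two bounds have absolute value at most $H$, then those in a
projection have absolute value at most $6H^3$.
\end{lemma}
\begin{proof}
The numbers in $at_2+bt_1$ are at most $2H^2$. If this term is not constant, the
coefficient rows of the bounds are independent and have a $2\times2$ minor of
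absolute value $D$ with $0<D\le2H^2$. Their image over $\Z$ contains $D\Z^2$. So
at some integer point both left-hand sides lie in $(-D,0]$, and
$\mu\le(a+b)D\le4H^3$. \qed
\end{proof}

\subsection{Splinter-Free Refutations}

We call the inequalities of the input its {\em hypotheses}.

\begin{definition}\label{def:elim}
An {\em elimination} consists of an order $x_1,\ldots,x_N$ of the variables and
sets $S_0,\ldots,S_N$ of normalized inequalities such that:
\begin{description}
\item[\textit{(1)}] $S_0$ is a set of hypotheses, and
\item[\textit{(2)}] for $i\ge1$, each member of $S_i$ is a member of $S_{i-1}$
that does not contain $x_i$, or a projection on $x_i$ of two members of
$S_{i-1}$.
\end{description}
It is a {\em splinter-free refutation} if $S_N$ contains $c\le0$ for a constant
$c>0$. It is {\em full} if it starts with all hypotheses, projects all pairs of
bounds and discards nothing.
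\end{definition}
An eliminated variable never returns, and opposite inequalities are not converted
into equalities. A refutation by {\sc Proj} remains a refutation if stronger
projections are used, since these only increase the constants.

A hypothesis is {\em touched} at stage $i$ if it contains one of
$x_1,\ldots,x_i$.

\begin{lemma}\label{lem:local}
\emph{(a)} Every member of $S_i$ is a hypothesis, or descends only from
hypotheses touched at stage $i$ and is implied by them over $\Z$.
\emph{(b)} If $S_i$ holds at a rational point whose coordinates
$x_{i+1},\ldots,x_N$ are integers, the elimination is not a refutation.
\end{lemma}
\begin{proof}
Part (a) follows by induction, as both premises of a projection on $x_i$ contain
$x_i$. In (b), $S_i$ has an integer solution, and this satisfies all later
sets.~\qed
\end{proof}

\section{Computing by Elimination}\label{compute}

\subsection{Ring Machines}

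Let $P\ge2$ be a power of two. A {\em ring machine} is a nonempty set
$\Delta\subseteq\{0,\ldots,P-1\}^4$. A transition $(q,\sigma,q',\sigma')$ reads
$\sigma$ in state $q$, writes $\sigma'$ and enters $q'$. A {\em run} of
{\em width} $j\ge1$ and {\em length} $\ell\ge1$ is a sequence of transitions
$(q_i,\sigma_i,q_i',\sigma_i')_{0\le i<\ell}$ with
\[
 q_0=0,\qquad q_i=q'_{i-1}\ \ (i\ge1),\qquad
 \sigma_i=0\ \ (i<j),\qquad \sigma_i=\sigma'_{i-j}\ \ (i\ge j).
\]
Thus the machine reads what it wrote $j$ steps earlier. The run is
{\em accepting} if $q'_{\ell-1}=1$.

Our Turing machines are nondeterministic, have a fixed alphabet and one one-way
infinite tape, and start on the blank tape.

\begin{lemma}\label{lem:ring}
From a Turing machine with $n$ instructions one can compute in polynomial time a
ring machine with $O(n)$ states and symbols such that:
\emph{(a)} an accepting computation of $\tau$ steps yields an accepting run of
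width and length at most $(\tau+2)^2$;
\emph{(b)} an accepting run of length $\ell$, of any width, yields an accepting
computation of at most $\ell$ steps.
\end{lemma}
\begin{proof}
The first step writes a symbol $\#\ne0$. Afterwards $\#$ is written exactly when
it is read, which divides a run into {\em sweeps} of $j$ steps. The first sweep
writes the initial configuration on $j-1$ cells, with the state attached to the
scanned cell. Each later sweep guesses an instruction and copies the
configuration while applying it. For a left move, it also guesses the target cell
and checks this guess in the next step. The machine blocks if a guess is wrong or
if $\#$ returns before the work of the sweep is complete. It enters state 1 on
reading the accepting state of the Turing machine. Every completed sweep writes a
reachable configuration, which gives (b). For (a), $\tau+2$ sweeps of width
$\tau+2$ suffice. \qed
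\end{proof}

\subsection{Generating Words}

Fix $k\ge1$ and put $\rho=P/(P+1)$. Note that $\rho^{-P}\ge2$. Let $\Sigma$ be a
finite set of homogeneous terms. With new variables $u_i,y_i,w_i$, we abbreviate
\[
  \langle r,t\rangle_i \quad\text{for}\quad y_i+ru_i+t\le0\,.
\]
The {\em ladder} over $\Sigma$ consists of $\langle\rho,t\rangle_0$ for all
$t\in\Sigma$ and, for $0\le i<k$, of
\[
 w_i\le u_i,\qquad u_{i+1}\le u_i,\qquad -w_i\le y_i,\qquad y_{i+1}\le y_i\,.
\]

\begin{lemma}\label{lem:ladder}
Full elimination of $u_0,y_0,w_0,\ldots,u_{k-1},y_{k-1},w_{k-1}$ from the ladder
yields all inequalities
\[
 \Big\langle\rho^\ell,\ \sum_{i<\ell}\rho^it_i\Big\rangle_k
 \qquad(1\le\ell\le2^k,\ \ t_0,\ldots,t_{\ell-1}\in\Sigma).
\]
Every other result has the form $\langle0,t\rangle_k$, where $t$ is a combination
of terms of $\Sigma$ with nonnegative weights, not all zero.
\end{lemma}
\begin{proof}
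Eliminating $u_i$ and $y_i$ turns $\langle r,t\rangle_i$, where $0\le r<1$, into
\begin{align*}
 y_{i+1}+ru_{i+1}+t&\le0, & y_{i+1}+rw_i+t&\le0,\\
 -w_i+ru_{i+1}+t&\le0, & -(1-r)w_i+t&\le0.
\end{align*}
The first is $\langle r,t\rangle_{i+1}$. The second equals the first if $r=0$ and
is an upper bound on $w_i$ otherwise. The last two are lower bounds. Eliminating
$w_i$ therefore keeps $\langle r,t\rangle_{i+1}$ and adds, for all pairs
$\langle r,t\rangle_i$ and $\langle r',t'\rangle_i$ with $r>0$,
\[
 \langle rr',\ t+rt'\rangle_{i+1}\qquad\text{and}\qquad
 \Big\langle0,\ t+\frac{r}{1-r'}\,t'\Big\rangle_{i+1}.
\]
For $r'>0$ the former concatenates two words. Induction on $i$ completes the
proof. \qed
\end{proof}

\subsection{Recognizing Runs by Tightening}\label{recognize}

We now define a homogeneous system $M$ from $\Delta$ and $k$. It contains the
ladder over the terms
\begin{equation}\label{letters}
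 d\,e_0+\frac{q-\rho q'}{P}\,e_1+\sigma e_2+\sigma'h
 \qquad\big((q,\sigma,q',\sigma')\in\Delta,\ \ 1\le d\le P\big),
\end{equation}
a second ladder over $\{0\}$ with variables $u_i',y_i',w_i'$, and the links
\[
 \frac m2+\frac{e_1}P\le u_k,\qquad 0\le y_k,\qquad
 -e_2\le u_k',\qquad -h\le y_k'\,.
\]
The {\em standard order} eliminates the first ladder as in
lemma~\ref{lem:ladder}, then $u_k,y_k$, then the second ladder, then $u_k',y_k'$,
and finally $h$. The variables $m,e_0,e_1,e_2$ remain. We call the results of
this full elimination the {\em outputs} of $M$.

\begin{definition}
An output is {\em critical} if, in normalized form, its coefficient of $m$ is odd
and all its other coefficients are even.
\end{definition}
To make use of critical outputs, we add the two hypotheses
\[
 \text{(T1)}\quad 2z-1\le m,\qquad\qquad \text{(T2)}\quad 1-2z\le e_3\,.
\]

\begin{example}
Let $P=2$ and ignore $e_1$ and $e_2$. The digits $d_0=d_1=1$ give the output
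$\frac29m+\frac53e_0\le0$, that is, $2m+15e_0\le0$. Combining it with (T1) gives
$4z+15e_0-2\le0$, which is already tight. The digits $d_0=2$, $d_1=1$ give the
critical $m+12e_0\le0$. Here $2z+12e_0-1\le0$ is tightened to $z+6e_0\le0$. \qed
\end{example}

For rational $c$, write $c\equiv_\ell0$ if the 2-adic valuation of $c$ is at
least that of $\rho^\ell$. For a finite sum with integers $|\gamma_i|<P$, we have
\begin{equation}\label{digits}
 \sum_i\gamma_i\rho^i\equiv_\ell0
 \quad\Longleftrightarrow\quad \gamma_i=0\text{ for all }i<\ell\,.
\end{equation}
Indeed, the first nonzero summand $\gamma_i\rho^i$ has smaller valuation than
$\rho^{i+1}$, and no later summand does.

\begin{lemma}\label{lem:critical}
Every output has a positive coefficient of $e_0$. If $\Delta$ has an accepting
run of width and length at most $2^k$, then $M$ has a critical output.
Conversely, every critical output arises from an accepting run, and its
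coefficient of $e_0$ is at least $2^{\ell/P}$, where $\ell$ is the length of
that run.
\end{lemma}
\begin{proof}
By lemma~\ref{lem:ladder}, the first ladder and its links leave the inequalities
$\frac r2m+\frac rPe_1+t\le0$, one for each result $\langle r,t\rangle_k$. Their
coefficients of $e_0$ are positive and those of $h$ are nonnegative. The second
ladder leaves $-h-se_2\le0$, for $s=\rho^j$ with $1\le j\le2^k$ and for $s=0$.
Eliminating $h$ substitutes $-se_2$ for $h$. This proves the first claim and
shows that the outputs containing $m$ are exactly
\begin{equation}\label{output}
 \frac{\rho^\ell}2\,m+c_0e_0+\frac{c_1}P\,e_1+c_2e_2\le0\,,
\end{equation}
for all these $s$ and all sequences of $1\le\ell\le2^k$ transitions and digits,
where
\begin{gather*}
 c_0=\sum_{i<\ell}d_i\rho^i,\qquad\quad
 c_2=\sum_{i<\ell}\sigma_i\rho^i-s\sum_{i<\ell}\sigma_i'\rho^i,\\
 c_1=q_0+\sum_{0<i<\ell}(q_i-q'_{i-1})\rho^i+(1-q'_{\ell-1})\rho^\ell .
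\end{gather*}
Such an output is critical iff the coefficient of $m$ has smaller valuation than
all others, that is, iff $c_0\equiv_\ell0$, $c_1\equiv_{\ell+1}0$ and
$c_2\equiv_\ell0$. By~(\ref{digits}), the last two conditions say that the
transitions form an accepting run, of width $j$ if $s=\rho^j$ and of width $\ell$
if $s=0$.

The first condition can always be met. Put $\kappa_0=0$, choose
$d_i\in\{1,\ldots,P\}$ with $P\mid\kappa_i+d_i$, and put
$\kappa_{i+1}=(\kappa_i+d_i)/\rho$. The $\kappa_i$ are strictly increasing
integers, and $c_0=\kappa_\ell\rho^\ell$. By~(\ref{digits}), no other digits
work.

Finally, $c_0\ge1$, so the coefficient of $e_0$ in~(\ref{output}) is at least
$\rho^{-\ell}\ge2^{\ell/P}$ times that of $m$. After normalization the latter is
at least 1. \qed
\end{proof}

The variable $e_0$ serves to give the system an interior point.

\begin{lemma}\label{lem:interior}
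One can compute an integer point $p$ with $p_z=0$ and coordinates polynomial in
$k$ and $P$ such that $M$, \emph{(T1)} and \emph{(T2)} hold at every point that
differs from $p$ by at most 2 in each coordinate.
\end{lemma}
\begin{proof}
Let $W=(P+1)(8k+4)$. Take $z=e_1=e_2=0$, $m=e_3=8$, $h=W+4$, and
\begin{gather*}
 w_i=0,\qquad u_i=y_i=8+4(k-i),\\
 w_i'=W,\qquad u_i'=W+4(k-i),\qquad y_i'=-W+4(k-i).
\end{gather*}
Each hypothesis without $e_0$ then has slack at least twice the sum of the
absolute values of its coefficients. For instance,
$y_0'+\rho u_0'\le-(1-\rho)W+8k=-4$. The remaining hypotheses are those built
from~(\ref{letters}). They contain $e_0$ with coefficient $d\ge1$, so a negative
value of polynomial size suffices for $e_0$. \qed
\end{proof}

\section{Arbitrary Elimination Orders}\label{orders}

Lemma~\ref{lem:critical} says nothing about other orders. We avoid analyzing them
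by adding hypotheses under which the first premature elimination leaves an
integer solution.

\subsection{The Guarded System}

Let $x_1,\ldots,x_R$ be the standard order followed by $m$ and $z$. Thus
$x_{R-2}=h$, $x_{R-1}=m$ and $x_R=z$. Put $E=\{e_0,e_1,e_2,e_3\}$ and
$X=\{x_2,\ldots,x_R\}\cup E$. The {\em predecessor} $\pi(x)$ of $x\in X$ is
$x_{i-1}$ if $x=x_i$, and $z$ if $x\in E$.

We introduce a variable $g$ and a {\em flag} variable $f_x$ for each
$x\in X\cup\{*\}$, and write $F$ for the sum of all flags. With $p$ from
lemma~\ref{lem:interior}, let
\[
 K=3\|p\|_\infty+7,\qquad \delta(x)=x-p_x,\qquad \lambda_x=K(2-2f_x-g).
\]
The system $\Phi$ consists of $M$, (T1), (T2) and the following hypotheses, where
$|t|\le t'$ stands for two inequalities:
\[
\begin{array}{l@{\quad}l@{\qquad}l@{\quad}l}
\text{(G1)}& |\delta(\pi(x))+2\delta(x)-1|\le\lambda_x\quad(x\in X) &
\text{(C1)}& 0\le z\le1\\[2pt]
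\text{(G2)}& |\delta(\pi(x))|\le\lambda_x\quad(x\in X) &
\text{(C2)}& 0\le g\\[2pt]
\text{(E)}& |e|\le\lambda_*\quad(e\in E) &
\text{(C3)}& 4g+z\le2\\[2pt]
& & \text{(C4)}& 4(g+F)+z\ge2
\end{array}
\]
We call (G1) and (G2) the {\em guards} of $x$. Every hypothesis is homogeneous or
has a unit coefficient, and is therefore tight. The system has $O(k)$ variables,
and its size with numbers in unary is polynomial in $k$ and $P$.

Over $\Z$, (C1)--(C4) force $g=0$ and require a positive flag. A refutation must
exclude each flag. To exclude $f_x$ it has to eliminate $\pi(x)$ before $x$, and
to exclude $f_*$ it needs a critical output.

\subsection{Constructing Refutations}

\begin{lemma}\label{lem:yes}
\emph{(a)} If $M$ has a critical output, then $\Phi$ has a splinter-free
refutation by {\sc Proj}.
\emph{(b)} In any case, $\Phi\wedge z\le0$ and $\Phi\wedge z\ge1$ have such
refutations of polynomial size.
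All three use the order $x_1,\ldots,x_R,e_0,\ldots,e_3,g$, followed by the flags.
\end{lemma}
\begin{proof}
Let $x\in X$. Eliminating $\pi(x)$ between (G1) and (G2) gives
$\pm(2\delta(x)-1)\le2\lambda_x$, with tight forms $\delta(x)\le\lambda_x$ and
$1-\delta(x)\le\lambda_x$. Eliminating $x$ gives $1\le2\lambda_x$, whose
normalized form is $2f_x+g\le1$.

In each of the three cases, the elimination of $z$ yields an inequality
$t+c\le0$, where $c>0$ and $t$ is a nonzero homogeneous term over $E$:
\begin{itemize}
\item A critical output $am+t'\le0$ and (T1) give $a(2z-1)+t'\le0$. All
coefficients are even and the constant is odd, so tightening increases the
constant. Now use (T2).
\item The bound $z\le0$ and (T2) give $1-e_3\le0$.
\item For $z\ge1$, take any output~(\ref{output}) with $\ell=1$ and $s=\rho$, and
combine it with (T1) and then with $z\ge1$.
\end{itemize}
Eliminating $E$ with the hypotheses (E) gives $c'\le\gamma\lambda_*$ with
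$c',\gamma>0$. Its normalized form is $2f_*+g\le1$ or stronger.

Eliminating $z$ from (C1), (C3) and (C4) gives $g\le0$ and $g+F\ge1$. Eliminating
$g$ then gives $F\ge1$ and, with (C2), $f\le0$ or stronger for every flag $f$.
Eliminating the flags produces a contradiction. In (b), the derivation has $O(k)$
steps and polynomially bounded numbers, because for $\ell=1$ and $s=\rho$ the
ladder steps merely rename variables. \qed
\end{proof}

In particular, $\Phi$ is always inconsistent.

\subsection{Excluding Other Refutations}

\begin{lemma}\label{lem:order}
The order of a splinter-free refutation of $\Phi$ begins with $x_1,\ldots,x_R$.
\end{lemma}
\begin{proof}
Suppose it begins with $x_1,\ldots,x_i,x$, where $0\le i<R$ and $x\ne x_{i+1}$.
If $x\in X$, then $\pi(x)$ is not among these variables. Extend $p$ by setting
$g$ and all flags to 0, and obtain two integer points by changing the following
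coordinates.
\[
\begin{array}{l@{\quad}c@{\quad}c@{\quad}c@{\quad}c}
\text{case}&\text{coordinates}&\text{first point}&\text{second point}&\text{midpoint}\\ \hline
x\in X&(f_x,\delta(\pi(x)),\delta(x))&(1,1,0)&(1,-1,1)&(1,0,\frac12)\\[2pt]
x=g&(g,z)&(0,2)&(1,-2)&(\frac12,0)\\[2pt]
x\text{ a flag}&(x,g,z)&(1,-1,2)&(0,1,-2)&(\frac12,0,0)
\end{array}
\]
Both points satisfy $M$, (T1) and (T2) by lemma~\ref{lem:interior}, and (C3) and
(C4) by inspection. Every term $\lambda$ is at least $K$ there, except
$\lambda_x$ in the first case. So (E) and all guards hold, with the possible
exception of the guards of $x$ in the first case. Of these, (G1) holds with both
sides equal to 0.

Only the following hypotheses can therefore fail at one of the two points:
\begin{itemize}
\item in the first case, (G2) for $x$, and (C1) if $\pi(x)=z$;
\item in the second case, (C1);
\item in the third case, (C1) and (C2).
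\end{itemize}
None of them is touched at stage $i+1$, and all of them hold at the midpoint. The
midpoint thus satisfies every hypothesis, and every inequality that the touched
hypotheses imply over $\Z$. By lemma~\ref{lem:local}(a) it satisfies $S_{i+1}$.
Its only fractional coordinate is $x$, which contradicts
lemma~\ref{lem:local}(b). \qed
\end{proof}

\begin{lemma}\label{lem:no}
Every splinter-free refutation of $\Phi$ contains a critical output, derived from
$M$ alone.
\end{lemma}
\begin{proof}
Suppose it does not. By lemma~\ref{lem:order}, its order begins with
$x_1,\ldots,x_R$. Let $o_\zeta$ be the point with $f_*=1$, $z=\zeta$ and all other
coordinates 0. Then $o_0$ satisfies all hypotheses but (T2), $o_1$ satisfies all
but (T1), and $o=o_{1/2}$ satisfies all. We show that $o$ satisfies $S_R$, which
contradicts lemma~\ref{lem:local}(b).

\smallskip\noindent{\em Stage $R-2$.} The touched hypotheses are those of $M$ and
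the guards of $x_2,\ldots,x_{R-1}$. They contain neither $z$ nor $e_3$. By
lemma~\ref{lem:local}(a), every member of $S_{R-2}$ other than (T1) and (T2) holds
at $o_0$ and $o_1$. So $o$ satisfies $S_{R-2}$.

\smallskip\noindent{\em Eliminating $m$.} A projection that does not use (T1)
holds at $o_0$ and $o_1$, and hence at $o$. Consider a projection of (T1) and an
upper bound $U=(am+t\le0)$. If $U$ is a hypothesis, it is a guard of $z$. Then
both premises hold at $o_0$ with $m$ changed to $-1$, and at $o_1$ with $m$
changed to $1$. The projection holds at the midpoint $o$ of these points.

Otherwise $U$ descends from the touched hypotheses and does not contain $z$. Every
integer solution of $a(2z-1)+t\le0$ extends to both premises by $m=2z-1$, so the
projection is just the tight form of this inequality. As $U$ is normalized, the
gcd of $2a$ and the coefficients of $t$ is 1 or 2. Hence $\mu\le1$. There are two
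cases.
\begin{enumerate}
\item[(i)] $U$ descends from $M$ alone. It is then an output, and not critical.
The gcd is 1, so $\mu=0$ and the projection holds at $o$.
\item[(ii)] $U$ has a guard among its ancestors. The coefficient of $g$ is
positive in every guard and zero in $M$, so it is at least 1 in $U$. The touched
hypotheses, and hence $U$, still hold at $o_0$ with $g$ changed to 1. Thus
$t\le-1$ at $o$, and the projection holds at $o$.
\end{enumerate}
So $o$ satisfies $S_{R-1}$.

\smallskip\noindent{\em Eliminating $z$.} At stage $R-1$, no hypothesis containing
$e_3$ is touched. In particular, all members of $S_{R-1}$ other than (T2) hold at
$o_0$. A projection that does not use (T2) therefore holds at $o_0$, and at $o$
because it does not contain $z$. Consider a projection of (T2) and an upper bound
$U$. If $U$ contains $e_3$, it is a guard of $e_3$. Then both premises hold at
$o_1$, and we conclude in the same way. Otherwise, take an integer point at which
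$U$ holds with equality and set $e_3=1-2z$. Both premises hold with equality, so
$\mu=0$ and the projection holds at $o$. \qed
\end{proof}

\section{Putting the Parts Together}\label{together}

\subsection{Time Complexity}

\begin{theorem}\label{thm:nexp}
Deciding whether a conjunction of inequalities has a splinter-free refutation is
NEXP-complete under polynomial-time many-one reductions. This holds whether the
steps are {\sc Proj}, strongest convex projections or arbitrary projections, and
whether the order is free or given with the input. Hardness holds for
inconsistent conjunctions with numbers in unary.
\end{theorem}
\begin{proof}
For membership, let the input have $N$ variables and numbers bounded by $H\ge2$.
Guess the order, unless it is given, and the derivation of the contradiction as a
binary tree of depth at most $N$. By lemma~\ref{lem:size}, its numbers have
$O(3^N\log H)$ bits. A {\sc Proj} step is checked by a gcd computation. To check
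that some $\mu$ is admissible, or that $\mu+1$ is not, we test three inequalities
of rank two for an integer solution. The Hermite normal form reduces this to two
variables, and integer programming in fixed dimension takes polynomial
time~\cite{lenstra}.

For hardness, fix a language in NEXP. Given a word, form the Turing machine that
writes it and then runs an acceptor of the language. If this machine accepts, it
does so within a known bound $\tau=2^{\mathrm{poly}}$. Apply
lemma~\ref{lem:ring}, take the least $k$ with $2^k\ge(\tau+2)^2$, and build
$\Phi$. If the word is in the language, lemmas~\ref{lem:critical}
and~\ref{lem:yes}(a) give a refutation by {\sc Proj} in an explicit order, and
hence one by each kind of projection. If it is not, $M$ has no critical output by
lemmas~\ref{lem:ring}(b) and~\ref{lem:critical}. Lemma~\ref{lem:no} then excludes
refutations in all orders and with all projections. In both cases $\Phi$ is
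inconsistent by lemma~\ref{lem:yes}(b). \qed
\end{proof}

\subsection{Size of the Coefficients}

\begin{theorem}\label{thm:coeff}
There are inconsistent pairs $(A_n,B_n)$ of conjunctions of inequalities, with
$O(n)$ variables and of unary size polynomial in $n$, such that:
\begin{description}
\item[\textit{(1)}] $A_n\wedge B_n$ has a splinter-free refutation;
\item[\textit{(2)}] every such refutation derives from $A_n$ alone a normalized
inequality with a coefficient of $\Omega(2^n/n)$ bits;
\item[\textit{(3)}] after one split into $z\le0$ and $z\ge1$, both cases have
splinter-free refutations of polynomial size; and
\item[\textit{(4)}] one homogeneous inequality with unit coefficients is an
interpolant.
\end{description}
\end{theorem}
\begin{proof}
Take a deterministic Turing machine with $O(n)$ instructions that counts to $2^n$
and then accepts. Build $\Phi$ as above, with $P=O(n)$ and $k=O(n)$. Let $B_n$
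consist of (C4) and $z\le1$, and let $A_n$ be the rest. Claims (1) and (3) follow
from lemmas~\ref{lem:critical} and~\ref{lem:yes}. Every accepting run has length
at least $2^n$, so lemmas~\ref{lem:no} and~\ref{lem:critical} give (2). In both
cases of the split, the proof of lemma~\ref{lem:yes} derives $g\le0$ and $f\le0$
for each flag without using $B_n$. Hence $A_n$ implies $g+F\le0$, whereas $B_n$
implies $g+F\ge1$. This gives~(4). \qed
\end{proof}

A homogeneous inequality derived from $M$ alone is its own partial interpolant
under the rules of~\cite{bkw}. For these pairs, the factor $\log a$ in the
estimate $O(pw\log a)$ is therefore exponential for every splinter-free
refutation. By lemma~\ref{lem:size}, the bit length $2^{\Omega(N)}$ in $N$
variables is optimal up to the constant in the exponent.

\subsection{Size of the Projected Polyhedron}

Without tightening, eliminating $N$ variables from $c$ inequalities gives a
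polyhedron that can be described by at most $\sum_{i\le N+1}\binom ci$
inequalities; see, e.g., \cite[Lemma~2]{khanna}. With tightening, no singly
exponential bound holds.

\begin{theorem}\label{thm:facets}
There are conjunctions with $O(n)$ variables, of unary size polynomial in $n$,
and orders on all but six of their variables, such that full elimination yields a
system whose real solution set is a full-dimensional polyhedron with
$2^{\Omega(2^n/n^2)}$ facets. The result is the same for every choice of
projections.
\end{theorem}
\begin{proof}
We arrange for the critical outputs to lie on a parabola. Let $n$ be large, let
$P$ be the least power of two with $P\ge n^2$, and put $L=2^n$.

\smallskip\noindent{\em Writing integers.} For a bit string
$\beta=\beta_0\ldots\beta_{\ell-1}$, let $\val(\beta)=\nu_\ell$, where $\nu_0=0$
and $\nu_{i+1}=\lceil\nu_i/\rho\rceil+\beta_i$. Leading zeros do not affect the
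value. Since $\lceil(\nu+1)/\rho\rceil-\lceil\nu/\rho\rceil\le2$, induction shows
that the values of the strings of length $L$ form an interval $\{0,\ldots,V\}$.
The all-ones string gives $V\ge\rho^{-(L-1)}\ge2^{(L-1)/P}$. The digits
$d_i'=P\lceil\nu_i/\rho\rceil-(P+1)\nu_i$ lie in $\{0,\ldots,P-1\}$ and satisfy,
again by induction,
\begin{equation}\label{value}
 \sum_{i<\ell}(P\beta_i+d_i')\rho^i=(P+1)\,\val(\beta)\,\rho^\ell .
\end{equation}
By~(\ref{digits}), no other digits in this range make the sum $\equiv_\ell0$.

\smallskip\noindent{\em The machine.} Consider a Turing machine with $O(n)$
instructions that writes $n$ in unary, computes $P$, and marks the first $L$
cells, with a special mark on the last. It guesses two bit strings
$\beta,\beta'$ on separate tracks of these cells and accepts iff
$\val(\beta')=\val(\beta)^2$. The test takes time $2^{O(n)}$. We make it oblivious
in the usual way, by passing over a fixed area a fixed number of times. All
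accepting computations then take the same time and visit the same cells.

Apply lemma~\ref{lem:ring}, and let each transition also {\em emit} two bits, by
default zeros. We change the end of a run. The accepting state is detected in a
sweep that only copies. The next sweep overwrites all cells after the $L$-th with
0. The last sweep overwrites $\#$ and the first $L$ cells with 0, emits the
guessed bits as it reads them, and enters state 1 at the $L$-th cell. The $O(n)$
states and symbols fit below $P$.

An accepting run thus emits $\beta$ and $\beta'$ after leading zeros, and the last
$j$ symbols it writes are 0. Its width is smaller than its length, since it reads
$\#$. By obliviousness, the least length $\ell_0$ of an accepting run is attained
for every accepted guess. Choose $k=O(n)$ with $2^k\ge\ell_0$.

\smallskip\noindent{\em The system.} Build $M$ as in section~\ref{recognize}, but
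for a transition that emits $b,b'$ add $(Pb+d')e_4+(Pb'+d'')e_5$ to the
term~(\ref{letters}), for all $d',d''\in\{0,\ldots,P-1\}$. The proof of
lemma~\ref{lem:critical} applies, with the further requirement that the
coefficients of $e_4$ and $e_5$ be $\equiv_\ell0$. An accepting run has $c_1=0$,
and here also $c_2=0$. By~(\ref{value}), every critical output has the form
$m+t_{\ell,\alpha}\le0$, where $\ell\ge\ell_0$, $\alpha\in\mathbb N$ and
\[
 t_{\ell,\alpha}=2\kappa_\ell e_0+2(P+1)(\alpha e_4+\alpha^2e_5).
\]
For $\ell=\ell_0$, every $\alpha\le\sqrt V$ occurs.

Add (T1), and eliminate in the standard order followed by $m$. The variables
$z,e_0,e_1,e_2,e_4,e_5$ remain. As in the proof of lemma~\ref{lem:no}, the last
step substitutes $2z-1$ for $m$, with $\mu=1$ for critical outputs and $\mu=0$ for
the others. The critical ones become $2z+t_{\ell,\alpha}\le0$. All coefficients of
$e_0$ are positive, so the polyhedron is full-dimensional.

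\smallskip\noindent{\em The facets.} Fix $\alpha\le\sqrt V$ and consider, for
$\theta,\varepsilon>0$, the real point
\[
 z=\tfrac12,\qquad
 (e_0,e_1,e_2,e_4,e_5)=\theta\,(-1,0,0,2\alpha\varepsilon,-\varepsilon).
\]
For small $\varepsilon$ and all $\theta$, it satisfies the finitely many
inequalities that come from non-critical outputs. At this point,
\[
 2z+t_{\ell,\alpha'}=1+2\theta\big(-\kappa_\ell
   +(P+1)\,\varepsilon\,(\alpha^2-(\alpha-\alpha')^2)\big).
\]
Recall that $\kappa_\ell$ is positive and strictly increasing in $\ell$. For small
$\varepsilon$, the factor of $2\theta$ is therefore negative for all critical
outputs, and has its unique maximum at $(\ell,\alpha')=(\ell_0,\alpha)$. For a
suitable $\theta$, the point violates $2z+t_{\ell_0,\alpha}\le0$ and no other
inequality. This inequality thus defines a facet, and there are at least
$\sqrt V=2^{\Omega(2^n/n^2)}$ facets.~\qed
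\end{proof}

Theorem~\ref{thm:facets} concerns redundancy over the reals, which is what linear
programming tests detect. The exact integer projection of the same conjunction has
a singly exponential description with divisibility predicates~\cite{hkmmz}.

\section{Conclusion}\label{concl}

Deciding whether the Omega test can refute a conjunction by ordered projection
alone is NEXP-complete, and the strongest convex projection does not change this.
Inequalities that are redundant over the rationals can carry a computation of
exponential length in their coefficients, and tightening reads off its result.

For interpolation, this limits what the first phase can offer. A procedure that
avoids splinters whenever possible must sometimes handle numbers of exponential
length, even where one case split gives a short proof. The lower bounds are
worst-case statements about the eliminations of definition~\ref{def:elim}. They do
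not cover procedures that turn opposite inequalities into equalities, reuse
eliminated variables, or split before projection has failed.

\begin{thebibliography}{99}

\bibitem{afs}
Akiyama, S., Frougny, C., Sakarovitch, J.: Powers of rationals modulo 1 and
rational base number systems. Israel J. Math. 168 (2008)

\bibitem{berkholz}
Berkholz, C.: On the complexity of finding narrow proofs. In: FOCS (2012)

\bibitem{bkrw}
Brillout, A., Kroening, D., R\"ummer, P., Wahl, T.: An interpolating sequent
calculus for quantifier-free Presburger arithmetic. In: IJCAR (2010)

\bibitem{bkw}
Brillout, A., Kroening, D., Wahl, T.: Craig interpolation for quantifier-free
Presburger arithmetic. arXiv:0811.3521 (2008)

\bibitem{cl}
Cornu\'ejols, G., Li, Y.: Deciding emptiness of the Gomory-Chv\'atal closure is
NP-complete, even for a rational polyhedron containing no integer point. In: IPCO
(2016)

\bibitem{ess}
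Endrullis, J., Shallit, J., Smith, T.: Undecidability and finite automata.
arXiv:1702.01394 (2017)

\bibitem{gls}
Griggio, A., Le, T.T.H., Sebastiani, R.: Efficient interpolant generation in
satisfiability modulo linear integer arithmetic. Logical Methods in Computer
Science 8(3) (2012)

\bibitem{hkmmz}
Haase, C., Krishna, S.N., Madnani, K., Mishra, O.S., Zetzsche, G.: An efficient
quantifier elimination procedure for Presburger arithmetic. In: ICALP (2024).
arXiv:2405.01183

\bibitem{khanna}
Khanna, S.: Accelerating Fourier-Motzkin elimination: redundancy removal and the
choice of variable elimination order. arXiv:2609.07960 (2026)

\bibitem{lenstra}
Lenstra, H.W.: Integer programming with a fixed number of variables. Math. Oper.
Res. 8(4) (1983)

\bibitem{mw}
McKenzie, P., Wagner, K.W.: The complexity of membership problems for circuits
over sets of natural numbers. Computational Complexity 16 (2007)

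\bibitem{monniaux}
Monniaux, D.: A quantifier elimination algorithm for linear real arithmetic.
arXiv:0803.1575 (2008)

\bibitem{pudlak}
Pudl\'ak, P.: Lower bounds for resolution and cutting plane proofs and monotone
computations. J. Symb. Log. 62(3) (1997)

\bibitem{pugh}
Pugh, W.: The Omega test: a fast and practical integer programming algorithm for
dependence analysis. In: Supercomputing (1991)

\bibitem{travers}
Travers, S.: The complexity of membership problems for circuits over sets of
integers. Theor. Comput. Sci. 369 (2006)

\end{thebibliography}

\end{document}
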